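# Understanding the Advantage of Data Schedules over Static Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data from several domains can be drawn in fixed proportions or on a schedule that changes over time. How much can the best schedule gain over the best static mixture, and can that gain be found efficiently? We answer both questions for stochastic gradient descent on linear regression, with any number of domains, arbitrary covariances, and tuned step sizes. For label-noise variance $\sigma^2$ and target excess risk $\varepsilon$, the largest possible speedup is $\Theta(\Gamma)$, where $\Gamma=(1+\sigma^2)/(\varepsilon+\sigma^2)$ is the ratio of the initial loss to the final loss. A static mixture computed by a convex program is always within this factor of every schedule, up to an arbitrarily small relative increase in risk. Two domains and two phases attain the factor, and without noise they can reduce $\Omega(1/\varepsilon)$ steps to $O(\log(1/\varepsilon))$. Finally, approximating the best schedule within a small constant times $\Gamma$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, a static mixture therefore has the best worst-case guarantee of any efficient scheduler, up to a constant.

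## 1 Introduction

A static mixture draws each training example from the same distribution over domains. A schedule can also decide when each domain is seen. Every static mixture is a schedule, so scheduling can only help, but it replaces one choice of proportions by one choice per step. This raises a quantitative question: **how much training can a schedule save over the best static mixture?**

The empirical evidence points both ways. Aioli (Chen et al., 2025) and RegMix-D (Zhao et al., 2026) change the mixture during training in order to improve on fixed proportions. MARINER (2026) finds that, at a fixed average mixture, changing the schedule does not reproducibly improve strong single-phase mixtures. Wen et al. (2026) show that the ranking of data schedules depends on the learning-rate schedule, and derive optimal schedules for two sources under a spectral assumption. To our knowledge, no general bound on the advantage of scheduling was known, even for linear regression. A second question was also unresolved: **how close to the best schedule, or the best mixture, can an efficient algorithm get?**

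Both questions are difficult because updates from different domains do not commute. An update moves error between directions as well as shrinking it. In one order, the error moves into a direction that another domain removes quickly. In another order, it is stranded in a direction that every domain learns slowly. Thus the total weight of each domain does not determine the outcome.

We study these questions for **stochastic gradient descent (SGD) on multi-domain linear regression**. Both competitors may tune their step sizes and average their iterates. The two questions turn out to have the same answer, the **loss ratio**

$$
\Gamma=\frac{1+\sigma^2}{\varepsilon+\sigma^2}.
$$

For unit-norm target inputs, the numerator is the target loss at initialization and the denominator is the loss to be reached. Both include the irreducible noise.

**Contributions.** First, we show that no schedule is more than $O(\Gamma)$ times faster than a static mixture found by convex optimization. The bound is independent of the dimension, the number of domains, and their conditioning. Second, we construct two domains in four dimensions on which a two-phase schedule is $\Omega(\Gamma)$ times faster than every static mixture. Third, we prove that $\Theta(\Gamma)$ is also the threshold of polynomial-time approximability for scheduling. The same reduction gives nearly the same hardness for choosing a static mixture. We also extend the results to mini-batches, and give upper bounds for adaptive schedulers and smooth convex losses.

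## 2 Related Work

**Data mixtures and curricula.** DoReMi (Xie et al., 2023) and RegMix (Liu et al., 2025) select static mixtures using proxy models. Thudi et al. (2025) and Das et al. (2026) study mixture selection as a bilevel optimization problem. The closest analysis of schedules is that of Wen et al. (2026), which uses a continuous-time approximation of SGD with two sources. Wu et al. (2022) bound the risk of pretraining followed by fine-tuning in linear regression. Abbe et al. (2023) separate curriculum training from unordered training for parities when easy examples are a small, prescribed fraction of the data. Iterative machine teaching (Liu et al., 2017) obtains speedups with a teacher who knows the target parameter. Our separation holds against every choice of proportions, and its schedule does not know that parameter.

**Least squares and experimental design.** Our convex program is Bayesian A-optimal design (Chaloner and Verdinelli, 1995). Its classical lower bound on risk is governed by the label noise and gives no control on training time as the noise vanishes. We show that, for SGD, the same bound holds with the noise variance increased by a multiple of $\varepsilon$. The proof uses the standard energy inequality for Kaczmarz-type updates, which also underlies work on task orderings (Evron et al., 2022). Our analysis of static SGD follows the usual treatment of averaging (Bach and Moulines, 2013) and its comparison with ridge regression (Zou et al., 2021). We also use step decay (Ge et al., 2019). Hardness is known for integral experimental design (Nikolov et al., 2019) and for reweighting data to overturn a least-squares coefficient (Moitra and Rohatgi, 2023). Our hardness result needs neither integral weights nor conflicting labels.

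## 3 Setting: multi-domain regression

### 3.1 Preliminaries

**Definition 1 (Domains and target).** An instance consists of distributions $\mathcal D_1,\dots,\mathcal D_K$ on the unit ball of $\mathbb R^d$ and a target second-moment matrix $Q\succeq0$ with $\operatorname{tr}Q\le1$. An input $x$ has label $y=\langle w^\star,x\rangle+\xi$. The parameter is random with $\mathbb E\,w^\star w^{\star\top}=I$, and the noise has mean zero and variance $\sigma^2$. The parameter, inputs, and noises are independent. For a mixture $\alpha$ in the simplex $\Delta_K$, write

$$
H_i=\mathbb E_{x\sim\mathcal D_i}xx^\top,\qquad H_\alpha=\sum_i\alpha_iH_i .
$$

**Definition 2 (Training plans).** A plan of length $T\ge1$ specifies, before training, mixtures $\alpha_t\in\Delta_K$, step sizes $\eta_t\in[0,1]$, and a probability vector $(\rho_0,\dots,\rho_T)$. Starting from $w_0=0$, it draws $x_t\sim\sum_i\alpha_{t,i}\mathcal D_i$ and sets

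$$
w_t=w_{t-1}+\eta_t\bigl(y_t-\langle w_{t-1},x_t\rangle\bigr)x_t,
\qquad
\widehat w=\sum_{j=0}^T\rho_jw_j .
$$

Its average mixture is $\bar\alpha=T^{-1}\sum_t\alpha_t$. The plan is *static* if all the $\alpha_t$ are equal.

A plan may depend on the instance in any way. Taking each $\alpha_t$ to be a vertex gives every deterministic ordering of the domains.

**Learning objective.** The excess risk of a plan is

$$
R=\mathbb E\,(\widehat w-w^\star)^\top Q(\widehat w-w^\star).
$$

Let $T_{\rm dyn}(\varepsilon)$ be the least length of a plan with $R\le\varepsilon$. Let $T_{\rm stat}(\varepsilon)$ be the same minimum over static plans.

### 3.2 Static mixtures and the optimal schedule

We choose the static mixture by minimizing

$$
F(\alpha,\tau)=\operatorname{tr}\bigl[Q(I+\tau H_\alpha)^{-1}\bigr].
$$

This function is convex in $\alpha$ and nonincreasing in $\tau$.

**Theorem 1 (Loss-ratio bound).** *Let $\varepsilon,\delta\in(0,1]$ and $\sigma\ge0$. Every instance with $T_{\rm dyn}(\varepsilon)<\infty$ satisfies*

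$$
T_{\rm stat}\bigl((1+8\delta)\varepsilon\bigr)\le\frac{3\,\Gamma}{\delta^2}\,T_{\rm dyn}(\varepsilon).
$$

*The static plan uses a constant step size and uniform averaging. For rational inputs, it can be computed from $H_1,\dots,H_K,Q,\sigma^2,\varepsilon,\delta$ in time polynomial in the input size and $\log T_{\rm dyn}(\varepsilon)$.*

The proof is in Appendix A. Each prediction of SGD is a linear combination of the labels, and its squared coefficients sum to at most one in every order of the data. Adding label noise of variance $\delta\varepsilon$ therefore raises the risk of any plan by at most $\delta\varepsilon$. At this higher noise level, the risk has a statistical lower bound that depends only on the average mixture. Static SGD reaches that bound with $O(\Gamma)$ times as many steps.

The next theorem shows that this factor is necessary.

**Theorem 2 (Two-phase separation).** *Let $\Lambda\ge1$, $0<\varepsilon\le1/(3200\Lambda)$, $\sigma\in[0,1]$, and $\gamma\in(0,1]$. There is an instance with $K=2$ and $d=4$ such that*

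$$
T_{\rm stat}(\Lambda\varepsilon)>\frac1{1600\,\Lambda\gamma\varepsilon},
\qquad
T_{\rm dyn}(\varepsilon)=O\!\left(\frac\Lambda\gamma\Bigl(1+\frac{\sigma^2}\varepsilon\Bigr)+\log\frac1\varepsilon\right).
$$

*The implied constant is absolute. The schedule trains on one domain, then on the other, and returns its last iterate.*

The proof is in Appendix B. With $\sigma=0$, $\gamma=1$, and fixed $\Lambda$, the schedule needs $O(\log(1/\varepsilon))$ steps and every static plan needs $\Omega(1/\varepsilon)$. Taking $\gamma=1/\log(1/\varepsilon)$ and applying Theorem 1 gives the exact order of the largest speedup.

**Corollary 1 (The advantage of scheduling).** *Fix $\Lambda>1$. Uniformly over $\sigma\in[0,1]$ and $0<\varepsilon\le1/(3200\Lambda)$,*

$$
\sup\ \frac{T_{\rm stat}(\Lambda\varepsilon)}{T_{\rm dyn}(\varepsilon)}
=\Theta_\Lambda\!\left(\frac{1+\sigma^2}{\varepsilon+\sigma^2}\right),
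$$

*where the supremum is over instances with $T_{\rm dyn}(\varepsilon)<\infty$. For $\sigma>1$, the supremum is $O_\Lambda(1)$.*

Theorem 1 also restricts scaling laws. At any fixed positive noise level, scheduling cannot change the exponent of the best achievable learning curve. Without noise, a scheduled rate $T^{-a}$ implies a static rate $T^{-a/(1+a)}$.

### 3.3 Computing a schedule

Theorem 2 suggests that searching over schedules could improve on the guarantee of Theorem 1. The following result shows that an efficient search can improve it only by a constant.

**Theorem 3 (Approximation threshold).** *For every $\Lambda\ge1$ there are $c,\varepsilon_0>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$ and $\sigma\in[0,1]$. For each row below, there is a polynomial-time reduction from 3SAT that outputs an instance with finitely supported rational domains and an integer $T_0$ such that:*

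| | If the formula is satisfiable | If it is unsatisfiable |
|---|---|---|
| (a) | $T_{\rm dyn}(\varepsilon)\le T_0$, using two phases | $T_{\rm dyn}(\Lambda\varepsilon)>c\,\Gamma\,T_0$ |
| (b) | $T_{\rm stat}(\varepsilon)\le T_0$ | $T_{\rm dyn}(\Lambda\varepsilon)>\dfrac{c\,T_0}{\sigma^2+\varepsilon\log(1/\varepsilon)}$ |

The proof is in Appendix C. Whenever the displayed factors exceed one, they are factors of NP-hardness of approximation, even if the risk may be relaxed to $\Lambda\varepsilon$. Part (a) matches Theorem 1 up to a constant. Part (b) applies to algorithms that compete only with the best static mixture, even if they may output a schedule. It matches Theorem 1 up to a constant when $\sigma^2\ge\varepsilon\log(1/\varepsilon)$, and up to a logarithm otherwise.

## 4 Extensions to other training procedures

The proofs for this section are in Appendix D.

### 4.1 Mini-batches and adaptive schedulers

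Suppose each step averages the gradients of $B$ independent examples from the current mixture.

**Proposition 1 (Mini-batches).** *For every batch size $B$, Theorems 1–3 hold with $\sigma^2$ replaced by $\sigma^2/B$.*

The largest speedup is then of order $(B+\sigma^2)/(B\varepsilon+\sigma^2)$. Larger batches leave more room for scheduling, up to the limit $1/\varepsilon$.

A scheduler may also react to the labels it observes. When $\varepsilon\le\sigma^2$, the classical Bayesian argument extends the $O(\Gamma)$ bound to this case.

**Proposition 2 (Adaptive selection).** *Let $w^\star$ and the noise be Gaussian, with $\sigma>0$. Suppose a learner chooses the domains of $T$ examples adaptively and attains risk $\varepsilon$ with an arbitrary estimator. For $\delta\in(0,1]$, a static plan attains risk $(1+2\delta)\varepsilon$ in $\lceil T(1+\sigma^2)/(\delta\sigma^2)\rceil$ steps.*

### 4.2 Smooth convex losses

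Now let each domain be a distribution over nonnegative, convex, $1$-smooth losses that all vanish at a fixed point $w^\star$. Measure target error by $\phi(w)^2$, where $\phi\ge0$ is $1$-Lipschitz. Call an SGD plan *$\varepsilon$-accurate* if $\mathbb E\,\phi(\widehat w)^2\le\varepsilon$ from every initialization within distance one of $w^\star$.

**Proposition 3 (Convex interpolation).** *If a plan of length $T$ is $\varepsilon$-accurate, then for every $\delta>0$ some static plan of length $\lceil4T/(\delta^2\varepsilon)\rceil$ is $(1+\delta)^2\varepsilon$-accurate. If the original plan chooses its mixtures, step sizes, and averaging weights adaptively, the same holds with $T$ replaced by $KT$.*

The factor $1/\varepsilon$ is again optimal. In the noiseless four-dimensional instance of Theorem 2, the worst-case error over these initializations lies between $R/4$ and $R$.

## 5 Conclusion

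For SGD on multi-domain linear regression, the ratio of initial to final loss determines both the largest advantage of a data schedule and the best efficient approximation to it. Scheduling can give an exponential speedup without noise. It gives at most a constant speedup when the noise variance is a constant fraction of the initial loss. A static mixture from a convex program matches the best worst-case guarantee available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

**Limitations.** The domains share an optimal predictor, and we do not treat momentum, step sizes above one, or nonconvex models. The lower bounds are worst-case statements, and the constants in Theorem 3 are very small. Propositions 2 and 3 bound the advantage of adaptive schedulers but do not determine it in every regime.

## References

- E. Abbe, E. Cornacchia, and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023.
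- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NeurIPS, 2013.
- K. Chaloner and I. Verdinelli. Bayesian experimental design: A review. *Statistical Science*, 1995.
- M. Chen et al. Aioli: A unified optimization framework for language model data mixing. ICLR, 2025.
- R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.
- R. Ge, S. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.
- Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. ICLR, 2025.
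- W. Liu et al. Iterative machine teaching. ICML, 2017.
- MARINER: Measuring and modeling repetition harm for multi-epoch data mixing. arXiv:2612.28402, 2026.
- A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. ICLR, 2023.
- A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. SODA, 2019.
- A. Thudi et al. MixMin: Finding data mixtures via convex minimization. ICML, 2025.
- H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.
- J. Wu, D. Zou, V. Braverman, Q. Gu, and S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. NeurIPS, 2022.
- S. M. Xie et al. DoReMi: Optimizing data mixtures speeds up language model pretraining. NeurIPS, 2023.
- K. Zhao, Z. Miao, A. Aizawa, and Y. Tsuruoka. RegMix-D: Dynamic data mixing via proxy training trajectories. arXiv:2606.18663, 2026.
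- D. Zou et al. The benefits of implicit regularization from SGD in least squares problems. NeurIPS, 2021.

## Appendix A Proof of the loss-ratio bound

Throughout, $R_u=\mathbb E\langle u,\widehat w-w^\star\rangle^2$. If $Q=\sum_jq_ju_ju_j^\top$, then $R=\sum_jq_jR_{u_j}$.

The *backward process* for an iterate $w_j$ starts at $z=u$ and visits the examples in the order $t=j,j-1,\dots,1$. At each example it sets

$$
c_t=\eta_t\langle z,x_t\rangle,\qquad z\leftarrow z-c_tx_t. \tag{1}
$$

Put $c_t=0$ for $t>j$. For the output $\widehat w$, define $z$ and $c_t$ by averaging the final vectors and the coefficients of these processes with weights $\rho_j$.

**Lemma 1 (Backward representation).** *For every plan,*

$$
u=z+\sum_tc_tx_t,\qquad
\sum_tc_t^2\le\|u\|^2,\qquad
R_u=\mathbb E\|z\|^2+\sigma^2\,\mathbb E\sum_tc_t^2. \tag{2}
$$

*Moreover,*

$$
R_u\ge\|\mathbb Ez\|^2,\qquad
\mathbb Ez=\sum_j\rho_j(I-\eta_1H_{\alpha_1})\cdots(I-\eta_jH_{\alpha_j})u. \tag{3}
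$$

*Proof.* Fix $j$. Let $z_t$ be the vector just before example $t$ is visited, so that $z_j=u$ and $z_0$ is the final vector. The two updates give

$$
\langle z_t,w_t\rangle=\langle z_{t-1},w_{t-1}\rangle+c_ty_t,
$$

$$
\|z_t\|^2-\|z_{t-1}\|^2=\eta_t\bigl(2-\eta_t\|x_t\|^2\bigr)\langle z_t,x_t\rangle^2\ge c_t^2 .
$$

Summing yields $\langle u,w_j\rangle=\sum_tc_ty_t$ and the first two claims of (2). These statements survive averaging over $j$, by linearity and convexity. Hence

$$
\langle u,\widehat w-w^\star\rangle=-\langle z,w^\star\rangle+\sum_tc_t\xi_t .
$$

Since $z$ and the $c_t$ depend only on the inputs, squaring gives the risk formula. Jensen's inequality and independence of the inputs give (3). ∎

**Lemma 2 (A lower bound for every order).** *For every plan of length $T$ and every $\omega>0$,*

$$
F\Bigl(\bar\alpha,\frac T{\sigma^2+\omega}\Bigr)\le R+\omega .
$$

*Proof.* Put $\nu=\sigma^2+\omega$. For fixed vectors $u,v$, equation (2) gives

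$$
\begin{aligned}
2\langle u,v\rangle
&=2\,\mathbb E\langle z,v\rangle+2\,\mathbb E\sum_tc_t\langle x_t,v\rangle\\
&\le\mathbb E\|z\|^2+\|v\|^2+\nu\,\mathbb E\sum_tc_t^2+\frac T\nu\,v^\top H_{\bar\alpha}v\\
&\le R_u+\omega\|u\|^2+v^\top\Bigl(I+\frac T\nu H_{\bar\alpha}\Bigr)v .
\end{aligned}
$$

Choosing $v=(I+TH_{\bar\alpha}/\nu)^{-1}u$ yields $u^\top(I+TH_{\bar\alpha}/\nu)^{-1}u\le R_u+\omega\|u\|^2$. Sum over an eigendecomposition of $Q$ and use $\operatorname{tr}Q\le1$. ∎

**Lemma 3 (Static SGD attains the design criterion).** *Let $\delta\in(0,1]$ and $\eta=\delta/(1+\sigma^2)$. The static plan with mixture $\alpha$, step size $\eta$, and output $N^{-1}\sum_{t=1}^Nw_t$ satisfies $R\le(1+2\delta)F(\alpha,\eta N)$.*

*Proof.* Write $H=H_\alpha$, $e_t=w_t-w^\star$, and $S_t=\mathbb E\,e_te_t^\top$.

**1. Bound the second moments.** We have $S_0=I$. If $S_{t-1}\preceq I$, then

$$
S_t\preceq\mathbb E(I-\eta xx^\top)^2+\eta^2\sigma^2H
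\preceq I-2\eta H+\eta^2(1+\sigma^2)H\preceq I .
$$

Now write $e_t=(I-\eta H)e_{t-1}+\eta n_t$, where $n_t=(H-x_tx_t^\top)e_{t-1}+\xi_tx_t$. The vector $n_t$ has mean zero given $w^\star$ and the past. Also,

$$
\mathbb E\,n_tn_t^\top\preceq\mathbb E[xx^\top S_{t-1}xx^\top]+\sigma^2H\preceq(1+\sigma^2)H .
$$

**2. Average the iterates.** The averaged error is

$$
\bar e=g(H)e_0+\frac\eta N\sum_{k=1}^Ng_k(H)n_k,
$$

where $g(\lambda)=N^{-1}\sum_{t=1}^N(1-\eta\lambda)^t$ and $g_k(\lambda)=\sum_{j=0}^{N-k}(1-\eta\lambda)^j$. Its summands are uncorrelated, so

$$
\mathbb E\,\bar e\bar e^\top\preceq g(H)^2+\frac{\delta\eta}{N^2}\sum_kg_k(H)^2H .
$$

**3. Compare eigenvalues.** For $\lambda\in(0,1]$, put $r=\eta N\lambda$. Jensen's inequality and $\tanh r\le r$ give

$$
g(\lambda)^2\le\int_0^1e^{-2rs}\,ds=\frac{1-e^{-2r}}{2r}\le\frac1{1+r}.
$$

Since $0\le g_k(\lambda)\le N\min\{1,1/r\}$, the second term has eigenvalue at most $\delta\min\{r,1/r\}\le2\delta/(1+r)$. The resulting bound also holds at $\lambda=0$. Thus $\mathbb E\,\bar e\bar e^\top\preceq(1+2\delta)(I+\eta NH)^{-1}$. Take the trace against $Q$. ∎

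*Proof of Theorem 1.* For $T=1,2,4,\dots$, put $\tau=T/(\sigma^2+\delta\varepsilon)$ and minimize $F(\cdot,\tau)$ over the simplex to additive accuracy $\delta\varepsilon$. This function is convex and $\tau$-Lipschitz in $\ell_1$, and its value and gradient can be computed by matrix inversion. The ellipsoid method therefore performs each minimization in polynomial time.

Stop when the computed mixture has $F(\alpha,\tau)\le(1+2\delta)\varepsilon$. By Lemma 2 with $\omega=\delta\varepsilon$, this happens with $T\le2T_{\rm dyn}(\varepsilon)$. Apply Lemma 3 with $N=\lceil\tau/\eta\rceil$. The risk is at most $(1+2\delta)^2\varepsilon\le(1+8\delta)\varepsilon$. Since $\Gamma\ge1$,

$$
N\le\frac{T(1+\sigma^2)}{\delta(\sigma^2+\delta\varepsilon)}+1\le\frac{3\Gamma}{\delta^2}\,T_{\rm dyn}(\varepsilon).\qquad∎
$$

## Appendix B Proof of the two-phase separation

In this appendix and the next, $k$ indexes steps in the order of the backward process. Thus $k=1$ is the last training step.

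**Lemma 4 (Step decay).** *Let $\mu,\eta_*\in(0,1]$, $\zeta\in(0,1)$, and $J=\lceil\log_4(1/\zeta)\rceil$. There are step sizes $\eta_1,\dots,\eta_N\in(0,1]$, with $N\le3\mu^{-1}(2/\eta_*+J)$, such that $P_k=\prod_{i\le k}(1-\mu\eta_i)$ satisfies*

$$
P_N\le\zeta,\qquad
\mu\sum_k\eta_k^2P_{k-1}\le2\eta_*,\qquad
\mu\sum_k\eta_k\le3J .
$$

*Proof.* In stage $j=0,\dots,J-1$, use $\eta=\min\{1,2^j\eta_*\}$ for $\lceil2/(\mu\eta)\rceil\le3/(\mu\eta)$ steps. This gives the length bound and the last inequality. Each stage multiplies $P$ by at most $e^{-2}\le1/4$. Finally, $\mu\eta_kP_{k-1}=P_{k-1}-P_k$, so stage $j$ contributes at most $2^j\eta_*4^{-j}$ to the middle sum. ∎

*Proof of Theorem 2.*

**1. Construct the instance.** Set

$$
\theta^2=800\Lambda\varepsilon\le\frac14,\qquad
N=\Bigl\lceil\frac{800\Lambda}\gamma\Bigl(1+\frac{\sigma^2}\varepsilon\Bigr)\Bigr\rceil .
$$

Split $\mathbb R^4$ into two blocks, each a copy of $\mathbb R^2$ with orthonormal basis $f,s$. Let $h=\sqrt{1-\theta^2}\,f+\theta s$. Both domains choose block $j\in\{1,2\}$ with probability $p_j=j/3$. In that block, domain 1 outputs $f$ and domain 2 outputs $\sqrt\gamma\,h$.

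The target vector in block $j$ is

$$
u_j=m_jf+(1-m_j)\langle f,h\rangle h,\qquad m_j=(1-p_j/N)^N .
$$

It has norm at most one. Let $Q=\frac12\bigl(u_1u_1^\top\oplus u_2u_2^\top\bigr)$.

**2. Bound every static plan.** Each block of $H_\alpha$ is a multiple of the same matrix $\alpha_1ff^\top+\alpha_2\gamma hh^\top$. Let $v$ be a unit eigenvector for its smaller eigenvalue. The Rayleigh quotient of $s$ shows that this eigenvalue is at most $\gamma\theta^2$.

The two target vectors cannot both be nearly orthogonal to $v$. Indeed,

$$
m_1-m_2=\int_{1/3}^{2/3}(1-p/N)^{N-1}\,dp\ge\int_{1/3}^{2/3}(1-p)\,dp=\frac16 .
$$

Viewing $u_1,u_2$ in the same copy of $\mathbb R^2$, we obtain

$$
\langle u_1,v\rangle^2+\langle u_2,v\rangle^2
\ge\frac{\det[u_1\ u_2]^2}{\|u_1\|^2+\|u_2\|^2}
\ge\frac{(m_1-m_2)^2(1-\theta^2)\theta^2}2\ge\frac{\theta^2}{96}.
$$

If $T\le1/(2\gamma\theta^2)$, every product in (3) multiplies the $v$-component in each block by at least $1/2$. Hence $R\ge\theta^2/768>\Lambda\varepsilon$, which proves the static bound.

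**3. Analyze the final phase.** The schedule ends with $N$ steps on domain 2, with step size $1/(\gamma N)\le1$. The backward process visits these first. Each visit to block $j$ multiplies the $h$-component by $1-1/N$. Since $\langle u_j,h\rangle=\langle f,h\rangle$, the process started at $u_j$ reaches

$$
z=m_jf+(\pi_j-m_j)\langle f,h\rangle h,\qquad
\pi_j=(1-1/N)^{\operatorname{Bin}(N,p_j)} .
$$

Here $\mathbb E\pi_j=m_j$. Also $\operatorname{Var}\pi_j\le1/(4N)$, because $\pi_j$ is a $1/N$-Lipschitz function of the binomial count. Thus the $s$-coordinate has second moment at most $\theta^2/(4N)$. The coefficients in this phase satisfy $\sum c_k^2\le1/(\gamma N)$.

**4. Analyze the initial phase.** The remaining backward steps use domain 1, with the step sizes of Lemma 4 for

$$
\mu=\frac13,\qquad\zeta=\frac\varepsilon4,\qquad\eta_*=\frac\varepsilon{16(\varepsilon+\sigma^2)} .
$$

They leave the $s$-coordinate unchanged. After $k$ of them, the $f$-coordinate has second moment at most $P_k$. Therefore $\mathbb Ec_k^2\le2\mu\eta_k^2P_{k-1}$, and these terms sum to at most $4\eta_*$. By (2),

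$$
R\le\frac{\theta^2}{4N}+\zeta+\frac{\sigma^2}{\gamma N}+4\sigma^2\eta_*\le\varepsilon .
$$

The total length is $N+O(1/\eta_*+\log(1/\varepsilon))$, as claimed. ∎

## Appendix C Proof of the approximation threshold

We use the following form of the PCP theorem (Feige, 1998). There is a constant $\kappa\in(0,1)$ and a polynomial-time reduction from 3SAT to formulas in which every clause has three literals on distinct variables and every variable occurs in exactly five clauses. Satisfiable inputs give satisfiable formulas. Unsatisfiable inputs give formulas in which every assignment violates at least a $\kappa$ fraction of the clauses.

**The instance.** Take such a formula, with $n$ variables and $5n/3$ clauses, and parameters $\theta\in(0,1/4]$ and $\gamma\in(0,1]$. The space has three kinds of orthogonal blocks:

- one block with unit basis vector $o$;
- for each clause $C$, a block with orthonormal basis $f_C,s_C$;
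- for each literal $\ell$, a block with orthonormal basis $p_\ell,q_\ell,s_\ell$.

We call $s_C$ and $s_\ell$ the *slow coordinates*. There are at most $4n$ of them. Writing $\bar\ell$ for the negation of $\ell$, define

$$
\begin{aligned}
G_0&=\{o\}\cup\{f_C-\theta s_C\}_C\cup\{p_\ell,q_\ell\}_\ell,\\
G_\ell&=\{f_C:\ell\in C\}\cup\{p_\ell-q_\ell,\ \ q_{\bar\ell}-\theta s_{\bar\ell}\}.
\end{aligned}
$$

The *base domain*, indexed by $0$, outputs $g/2$ with probability $1/(8n)$ for each $g\in G_0$. Domain $\ell$ outputs $\sqrt\gamma\,g/2$ with probability $1/8$ for each $g\in G_\ell$. With its remaining probability, each domain outputs zero. The target is

$$
Q=\frac12oo^\top+\frac1{8n}\Bigl(\sum_Cf_Cf_C^\top+\sum_\ell p_\ell p_\ell^\top\Bigr),\qquad\operatorname{tr}Q\le1 .
$$

In backward time, the base domain moves mass into $s_C$ unless a literal of $C$ removes it first. Using both $\ell$ and $\bar\ell$ before the base domain moves mass into $s_\ell$ or $s_{\bar\ell}$. The next two lemmas make this precise.

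Every input lies in one block, so we can run the backward processes from $o$, $f_C$, and $p_\ell$ together as a single vector $z$. A nonzero sampled step has the form $I-rgg^\top$ with $0\le r\le1/4$. This matrix is entrywise nonnegative, so $z\ge0$ throughout. For a step with mixture $\alpha$ and step size $\eta$, the mean matrix is

$$
I-\sum_ia_i\sum_{g\in G_i}gg^\top,\qquad
a_0=\frac{\eta\alpha_0}{32n},\quad a_\ell=\frac{\eta\alpha_\ell\gamma}{32},\quad\sum_ia_i\le\frac1{32}. \tag{4}
$$

Inside a clause block, the two kinds of sampled step are

$$
\begin{aligned}
\text{base:}\quad&(z_f,z_s)\mapsto\bigl(z_f-r(z_f-\theta z_s),\ z_s+r\theta(z_f-\theta z_s)\bigr),\\
\text{literal:}\quad&(z_f,z_s)\mapsto\bigl((1-r)z_f,\ z_s\bigr).
\end{aligned}\tag{5}
$$

**Lemma 5 (Soundness).** *If every assignment violates at least a $\kappa$ fraction of the clauses, then every plan of length $T\le\kappa n/(\gamma\theta^2)$ has $R\ge c_0\theta^2$, where $c_0=(\kappa e^{-30}/64)^2$.*

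*Proof.* Define the linear functional $\Psi(z)=z_o+n^{-1}\sum_{s\text{ slow}}z_s$. By (3) and Cauchy–Schwarz, $R\ge\Psi(\mathbb Ez)^2/64$. It therefore suffices to prove

$$
\Psi(\mathbb Ez)\ge\kappa\theta e^{-30}/8 \tag{6}
$$

for each individual iterate, since (6) survives averaging.

Fix an iterate and let $z(k)$ denote its mean backward process. Let $A_i(k)$ be the sum of $a_i$ over the first $k$ backward steps, and let $A_i$ be its final value. We repeatedly use $1-t\ge e^{-2t}$ for $t\in[0,1/2]$.

**1. Extract an assignment.** If $A_0<1$, then the final $o$-coordinate is at least $e^{-2}$, and (6) holds. Otherwise, let $k_0$ be the first index with $A_0(k_0)\ge1$. Then $A_0(k_0)\le2$.

Call $\ell$ *active* if $A_\ell(k_0)\ge3$. A clause is *bad* if it has no active literal. A variable is *bad* if both its literals are active. Choose an assignment that makes an active literal true for each variable that has one. Every violated clause is bad or contains a bad variable. There are at least $5\kappa n/3$ violated clauses, so there are at least $\kappa n/3$ bad clauses and variables in total.

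Call $\ell$ *heavy* if $A_\ell>\theta^{-2}$. Since $\sum_\ell A_\ell\le\gamma T/32$, at most $\kappa n/32$ literals are heavy. Each belongs to one variable and at most five clauses. Hence at least

$$
\kappa n\Bigl(\frac13-\frac6{32}\Bigr)\ge\frac{\kappa n}8
$$

bad clauses and variables involve no heavy literal. We show that each has its own slow coordinate with final value at least $\theta e^{-30}$. This proves (6).

**2. A bad clause creates slow mass.** In the block of a bad clause $C$, nonnegativity gives

$$
z_f(k)\ge\Bigl(1-a_0-\sum_{\ell\in C}a_\ell\Bigr)z_f(k-1).
$$

Thus $z_f(k)\ge e^{-2(2+9)}=e^{-22}$ for $k\le k_0$. The slow coordinate satisfies

$$
z_s(k)=(1-\theta^2a_0)z_s(k-1)+\theta a_0z_f(k-1).
$$

It follows that $z_s(k_0)\ge(1-2\theta^2)\theta e^{-22}\ge\theta e^{-23}$.

**3. This mass persists.** Consider the concave function

$$
W=z_s+\theta\min\{z_f,\theta z_s\},\qquad z_s\le W\le(1+\theta^2)z_s .
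$$

A base step in (5) preserves the sign of $z_f-\theta z_s$. If this quantity is nonnegative, then $W=(1+\theta^2)z_s$ does not decrease. Otherwise $W=z_s+\theta z_f$ is unchanged. A literal step decreases $W$ by at most $r\theta^2z_s\le r\theta^2W$.

The mean step is an average of sampled steps. By concavity, it multiplies $W$ by at least $1-\theta^2\sum_{\ell\in C}a_\ell$. If no literal of $C$ is heavy, the product of these factors is at least $e^{-6}$. The final slow coordinate is therefore at least $\theta e^{-29}/(1+\theta^2)\ge\theta e^{-30}$.

**4. A bad variable creates slow mass.** Let $k_1$ be the first index at which one of its literals, say $\ell$, has $A_\ell(k_1)\ge1$. Let $k_2$ be the first index with $A_{\bar\ell}(k_2)\ge3$. Then

$$
k_1<k_2\le k_0,\qquad A_{\bar\ell}(k_1)\le2,\qquad A_{\bar\ell}(k_2)\le4 .
$$

Work in the block of $\ell$. Put $L=(p-q)(p-q)^\top$ and $b=a_0+a_{\bar\ell}$. The slow coordinate contributes nonnegatively to $(z_p,z_q)$. On these two coordinates, the mean matrix is entrywise at least

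$$
I-a_\ell L-bI\ \ge\ (1-2b)(I-a_\ell L).
$$

For $k_1\le k\le k_2$, multiplying over the first $k$ steps gives

$$
z_q(k)\ge e^{-4(2+4)}\,\frac{1-\prod(1-2a_\ell)}2\ge e^{-24}\,\frac{1-e^{-2}}2\ge e^{-25}.
$$

The slow coordinate obeys

$$
z_s(k)=(1-\theta^2a_{\bar\ell})z_s(k-1)+\theta a_{\bar\ell}z_q(k-1).
$$

The rates $a_{\bar\ell}$ sum to at least one over $k_1<k\le k_2$. If $\bar\ell$ is not heavy, the product of all the damping factors is at least $e^{-2}$. Hence the final value is at least $\theta e^{-27}$. ∎

We now choose $\theta$ to be a power of $1/2$ with $\Lambda\varepsilon/c_0<\theta^2\le4\Lambda\varepsilon/c_0$. For sufficiently small $\varepsilon$, this satisfies $\theta\le1/4$.

**Lemma 6 (Completeness).** *Suppose the formula is satisfiable, $\sigma\le1$, and $\varepsilon$ is sufficiently small in terms of $\Lambda$.*

*(a) A two-phase plan attains risk $\varepsilon$ in $O_\Lambda\bigl(n\gamma^{-1}(1+\sigma^2/\varepsilon)+n\log(1/\varepsilon)\bigr)$ steps.*

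*(b) If $\gamma=1$, a static plan attains risk $\varepsilon$ in $O_\Lambda\bigl(n(\sigma^2/\varepsilon+\log(1/\varepsilon))\bigr)$ steps.*

*Proof.* Fix a satisfying assignment and set

$$
\beta=\frac\varepsilon{4\theta^2}=\Theta(1/\Lambda),\qquad
\zeta=\frac\varepsilon8,\qquad
\eta_*=\frac{\beta\varepsilon}{80(\varepsilon+\sigma^2)},\qquad
J=\lceil\log_4(1/\zeta)\rceil .
$$

Both plans return the last iterate. They use only the base domain and the $n$ true literals, which receive equal weights. Write $a$ for the common rate $a_\ell$ of the true literals in (4). In this proof, $z$ is the random backward process in one block.

**1. Control the other coordinates.** In the block of a true literal, $z$ stays in the span of $p,q$. In the block of a false literal, it stays a multiple of $p$. Thus the slow coordinate of every literal block remains zero. In a clause block, (5) shows that $z_s+\theta z_f$ never increases, so $0\le z_s\le\theta$.

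Put $D=(z_f-\theta^2)_+^2$ in a clause block and $D=\|z\|^2$ in the other blocks. Initially $D\le1$, and no literal step increases it. A base step in a clause block gives $z_f'\le(1-r)z_f+r\theta^2$. In the other blocks, a base step multiplies the sampled coordinate by $1-r$. Consequently, in every block,

$$
\mathbb ED_k\le(1-a_0)\,\mathbb ED_{k-1},\qquad
\|z\|^2\le2D+2\theta^4+z_s^2, \tag{7}
$$

where $z_s=0$ in the block of $o$.

Every vector $g$ in the block satisfies $\langle z,g\rangle^2\le2D+2\theta^4$. A block contains at most two base vectors and at most three literal vectors, counted with multiplicity. Hence

$$
\mathbb Ec_k^2\le2\eta_k(2a_0+3a)\bigl(\mathbb ED_{k-1}+\theta^4\bigr). \tag{8}
$$

We will show that each plan ends with

$$
\mathbb ED\le\zeta,\qquad
\mathbb Ez_s\le\theta\beta,\qquad
\mathbb E\sum_kc_k^2\le\frac{20\eta_*+18J\theta^4}\beta \tag{9}
$$

in every block. Since $\mathbb Ez_s^2\le\theta\,\mathbb Ez_s$, equations (2) and (7) then give

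$$
R\le2\zeta+\theta^2\beta+\frac{20\sigma^2\eta_*}\beta+2\theta^4+\frac{18J\theta^4}\beta
\le\frac{3\varepsilon}4+O_\Lambda\Bigl(\varepsilon^2\log\frac1\varepsilon\Bigr)\le\varepsilon .
$$

**2. The two-phase plan.** In backward order, first use only the true literals, with step size $\eta_*$. Then $a=\eta_*\gamma/(32n)$. Run this phase for $N_1=\lceil a^{-1}\log(1/\beta)\rceil$ steps.

Every clause contains a true literal, so its block now has $z_s=0$ and $\mathbb Ez_f\le\beta$. Monotonicity of $z_s+\theta z_f$ gives $\mathbb Ez_s\le\theta\beta$ at all later steps. By (8), this phase contributes at most $12\eta_*aN_1\le12\eta_*/\beta$ to $\mathbb E\sum c_k^2$.

Next use only the base domain, with the step sizes of Lemma 4 for $\mu=1/(32n)$. By (7), the final value of $\mathbb ED$ is at most $\zeta$. By (8), this phase contributes at most $8\eta_*+12J\theta^4$. This proves (9). The total length is $N_1+O(n(1/\eta_*+J))$, which gives (a).

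**3. The static plan.** Let $\gamma=1$. Give weight $\beta$ to the base domain and $(1-\beta)/n$ to each true literal. Use Lemma 4 with $\mu=\beta/(32n)$. Then

$$
a_0=\mu\eta_k,\qquad\beta a=(1-\beta)a_0,\qquad2a_0+3a\le3\mu\eta_k/\beta .
$$

Equations (7) and (8) give $\mathbb ED\le\zeta$ and $\mathbb E\sum c_k^2\le(12\eta_*+18J\theta^4)/\beta$.

In a clause block, the conditional expected change in $z_s+\theta\beta z_f$ is at most

$$
\theta\bigl[(1-\beta)a_0(z_f-\theta z_s)-\beta az_f\bigr]\le0 .
$$

Its initial value is $\theta\beta$, so $\mathbb Ez_s\le\theta\beta$. This proves (9), and the length bound of Lemma 4 gives (b). ∎

*Proof of Theorem 3.* For part (a), let $\gamma$ be the largest power of $1/4$ that is at most $1/\log(1/\varepsilon)$. For part (b), let $\gamma=1$. The instance is rational and has size polynomial in $n$. Let $T_0$ be the corresponding length bound in Lemma 6, rounded up. Thus

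$$
T_0=O_\Lambda\!\Bigl(\frac{n(\varepsilon+\sigma^2)}{\gamma\varepsilon}\Bigr)\ \text{ in (a)},\qquad
T_0=O_\Lambda\!\Bigl(\frac{n(\sigma^2+\varepsilon\log(1/\varepsilon))}\varepsilon\Bigr)\ \text{ in (b)}.
$$

For an unsatisfiable input, Lemma 5 and $c_0\theta^2>\Lambda\varepsilon$ give

$$
T_{\rm dyn}(\Lambda\varepsilon)>\frac{\kappa n}{\gamma\theta^2}=\Omega_\Lambda\!\Bigl(\frac n{\gamma\varepsilon}\Bigr).
$$

Divide by $T_0$ and use $\Gamma\le2/(\varepsilon+\sigma^2)$. ∎

## Appendix D Proofs of the extensions

*Proof of Proposition 1.* For a batch $x_{t,1},\dots,x_{t,B}$, the backward coefficients are $c_{t,b}=\eta_t\langle z,x_{t,b}\rangle/B$. The backward step is $I-\eta_t\widehat H_t$, where $0\preceq\widehat H_t\preceq I$ is the empirical second moment of the batch. This step decreases $\|z\|^2$ by at least

$$
\eta_t\,z^\top\widehat H_tz\ge B\sum_bc_{t,b}^2 .
$$

Thus Lemma 1 holds with $\sum_{t,b}c_{t,b}^2\le\|u\|^2/B$. Repeating Lemma 2 with $TB$ examples and $\nu=\sigma^2+B\omega$ gives

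$$
F\Bigl(\bar\alpha,\frac T{\sigma^2/B+\omega}\Bigr)\le R+\omega .
$$

Equation (3) is unchanged, so the other lower bounds on risk also hold.

For the upper bounds, select one index $b_t$ uniformly and independently from each batch. Let $z',c_t'$ be the single-example backward quantities for the selected inputs. Conditional on all the batches,

$$
z=\mathbb E\,z',\qquad c_{t,b}=B^{-1}\,\mathbb E[c_t'\mid b_t=b].
$$

Jensen's inequality gives $\mathbb E\|z\|^2\le\mathbb E\|z'\|^2$ and $\mathbb E\sum_{t,b}c_{t,b}^2\le B^{-1}\mathbb E\sum_t(c_t')^2$. Hence the risk of any plan with batches is at most its single-example risk at noise variance $\sigma^2/B$. ∎

*Proof of Proposition 2.* Given the past observations, the choice of domain and the next input are independent of $w^\star$. The posterior is therefore Gaussian with covariance $(I+\sigma^{-2}\sum_tx_tx_t^\top)^{-1}$. Let $\bar\alpha_i$ be the expected fraction of examples drawn from domain $i$. Optimality of the posterior mean and convexity of the matrix inverse give

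$$
\varepsilon\ge\mathbb E\operatorname{tr}\Bigl[Q\Bigl(I+\sigma^{-2}\sum_tx_tx_t^\top\Bigr)^{-1}\Bigr]\ge F(\bar\alpha,T/\sigma^2).
$$

Apply Lemma 3. ∎

*Proof of Proposition 3.* A nonnegative $1$-smooth loss satisfies $\|\nabla\ell\|^2\le2\ell$. Together with convexity, this gives, for all $w,v$,

$$
\|w-\eta\nabla\ell(w)-v\|^2\le\|w-v\|^2+2\eta\,\ell(v)-2\eta(1-\eta)\,\ell(w). \tag{10}
$$

Run static SGD on the average mixture $\bar\alpha$ with $\eta=1/2$, and let $\bar w=N^{-1}\sum_{t=0}^{N-1}w_t$. Write $\bar L$ for the population loss of this mixture. Taking $v=w^\star$ in (10), summing, and using convexity gives

$$
\|\bar w-w^\star\|\le1,\qquad\mathbb E\bar L(\bar w)\le2/N .
$$

For the analysis only, run the given plan from $\bar w$ on fresh losses $\ell_1,\dots,\ell_T$. Its output satisfies $\mathbb E\phi(\widehat w)^2\le\varepsilon$. Taking $v=\bar w$ in (10) shows that every iterate, and hence $\widehat w$, has squared distance at most $2\sum_t\ell_t(\bar w)$ from $\bar w$. Therefore $\mathbb E\|\widehat w-\bar w\|^2\le4T/N$, and

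$$
\sqrt{\mathbb E\phi(\bar w)^2}\le\sqrt\varepsilon+2\sqrt{T/N}.
$$

Choose $N=\lceil4T/(\delta^2\varepsilon)\rceil$.

For an adaptive plan, use the uniform mixture in the static run. Whatever domain the plan selects, the conditional expectation of $\ell_t(\bar w)$ is at most $K\bar L(\bar w)$. The same argument then applies with $KT$ in place of $T$. ∎
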